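\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\sect}[1]{\setcounter{equation}{0}\section{#1}}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{State-dependent scalings of analytic deformed logarithms:\\
Four states single out the mixtures of two Tsallis entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kaniadakis, Lissia, and Scarfone asked which trace-form entropies have
canonical distributions given, up to scalings, by the inverse of their
own deformed logarithm. Their two-parameter answer and its later
three-parameter extension take the scalings to be constants. We let the
scalings depend arbitrarily on the spectrum and the temperature. For a
normalized analytic logarithm with positive derivative and expansible
entropy, consistency on a set of distributions of positive measure, with
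any fixed number $N\geq4$ of states, holds exactly when the entropy is a
convex combination of two Tsallis entropies. A sequence of distributions
tending to the uniform one also suffices, if each has six distinct
entries and the prefactor stays away from zero and infinity. The numbers
four and six are optimal, and analyticity cannot be weakened to
smoothness. For constant scalings we also determine all continuously
differentiable solutions on the physical range of probabilities. They
form an infinite-dimensional family, all of whose entropies are Lesche
stable.
\end{abstract}
\maketitle

\sect{Introduction}

In Boltzmann-Gibbs theory one function plays two roles. The entropy is
the average of $-\ln p_i$, and the inverse of the same logarithm gives
the equilibrium distribution. Many other entropies have been proposed to
describe power-law statistics, among them those of Tsallis
\cite{Tsallis}, Abe \cite{Abe}, and Kaniadakis \cite{K02}. One way to
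choose among the trace-form entropies
\begin{equation}
S(p)=-\sum_{i=1}^N p_i\,\Lambda(p_i) \label{S}
\end{equation}
is to demand that the deformed logarithm $\Lambda$ keep both roles.

This demand was expressed in Refs.~\cite{K02,KLS,K05,K09} by the
differential-functional equation
\begin{equation}
\frac{d}{dx}\,[x\,\Lambda(x)]=\lambda\,\Lambda(x/\alpha)+\eta \label{DFE}
\end{equation}
with constants $\alpha$, $\lambda$, $\eta$. Kaniadakis, Lissia, and
Scarfone \cite{KLS} treated analytic $\Lambda$ and $\eta=0$. Keeping the
real roots of the characteristic equation, they arrived at the
two-parameter entropy of Mittal \cite{Mittal} and of Sharma and Taneja
\cite{ST}, and they proved its Lesche stability \cite{Lesche}.
Kaniadakis \cite{K05,K09} allowed $\eta\neq0$ and obtained a
three-parameter family. To our knowledge this is the most general
earlier result.

The constancy of the scalings is a real restriction. Already in the
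Gibbs distribution $Z^{-1}e^{-\beta E_i}$ the prefactor varies with the
temperature and the spectrum. The Tsallis distribution can likewise be
normalized either by a prefactor or by a shift of its argument
\cite{WZ}; the factorization of a partition function is also discussed
in Ref.~\cite{OB}. Once the scalings vary, Eq.~(\ref{DFE}) is no longer
available, and each distribution has three free parameters with which to
fit its $N$ entries. A second restriction is that probabilities test
Eq.~(\ref{DFE}) only for $0<x<1$.

In this paper we remove the first restriction for analytic logarithms
and $N\geq4$ (Theorem~1). The existence of constant scalings becomes a
conclusion, no form is presupposed for the solution, and the resulting
list contains entropies outside the three-parameter family. The hardest
case is $N=4$, where there are as many free parameters as dimensions in
the simplex. We settle it with the converse of Abel's theorem on plane
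curves, due to Lie, Darboux, and Griffiths \cite{Griffiths,PP}. We deal
with the second restriction by solving Eq.~(\ref{DFE}) on $(0,1)$ for
logarithms that are only continuously differentiable (Theorem~2).

The plan is the following. Section~\ref{sec:can} states the two theorems
and gives counterexamples outside their hypotheses.
Section~\ref{sec:sol} solves Eq.~(\ref{DFE}) on the half-line.
Sections~\ref{sec:four} and \ref{sec:high} derive that equation from the
hypotheses of Theorem~1, and Sec.~\ref{sec:non} proves Theorem~2. The
resulting entropies are compared with the known ones in
Sec.~\ref{sec:ent}, and their stability is proved in
Sec.~\ref{sec:lesche}. Section~\ref{sec:con} concludes.

\sect{Canonical formalism}\label{sec:can}

By a \emph{logarithm} we mean a function $\Lambda\in C^1(0,\infty)$ such
that
\begin{equation}
\Lambda'>0,\qquad \Lambda(1)=0,\qquad \Lambda'(1)=1,\qquad
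\lim_{x\to0^+}x\,\Lambda(x)=0. \label{log}
\end{equation}
The last condition makes the entropy expansible. The word
\emph{analytic} means real analytic on $(0,\infty)$. We write
${\cal E}=\Lambda^{-1}$ and $g=(x\Lambda)'$. By Eq.~(\ref{log}), $g$ is
not constant. The set of distributions with $N$ positive entries is
denoted by $\Delta_N$.

Given energies $E_i$, a distribution $p\in\Delta_N$ is stationary for
$S$ at fixed mean energy when
\begin{equation}
g(p_i)=-\beta\,(E_i-\mu). \label{stat}
\end{equation}
We ask that it have the form
\begin{equation}
p_i=\alpha\,{\cal E}(a-b\,E_i), \label{form}
\end{equation}
where $\alpha>0$, $a$, and $b$ may depend in any way on $\beta$ and on
the spectrum. If $p$ is not uniform, then $b\neq0$, and elimination of
$E_i$ gives
\begin{equation}
g(p_i)=\lambda\,\Lambda(p_i/\alpha)+\eta,\qquad i=1,\ldots,N, \label{link}
\end{equation}
with $\lambda=\beta/b$ and $\eta=\beta(\mu-a/b)$. Conversely,
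Eqs.~(\ref{stat}) and (\ref{link}) with $\lambda\neq0$ give
Eq.~(\ref{form}).

We call $p$ \emph{consistent} if Eq.~(\ref{link}) holds for some triple
$\theta=(\alpha,\lambda,\eta)\in(0,\infty)\times\R^2$, which may depend
on $p$. Equivalently, the entries of $p$ are zeros of one of the
functions
\begin{equation}
D_\theta(x)=g(x)-\lambda\,\Lambda(x/\alpha)-\eta .
\end{equation}
Finally, let $L_q(x)=(x^{q-1}-1)/(q-1)$ and $L_1(x)=\ln x$. For
$\Lambda=L_q$, Eq.~(\ref{S}) is the Tsallis entropy
$S_q=(1-\sum_ip_i^q)/(q-1)$, with $S_1$ the Shannon entropy.

\medskip\noindent{\bf Theorem 1.} {\it For an analytic logarithm the
following are equivalent.
\begin{itemize}
\item[(a)] For some $N\geq4$, the consistent distributions have positive
Lebesgue measure in $\Delta_N$.
\item[(b)] For some $N$, there is a sequence of consistent distributions
in $\Delta_N$, each with at least six distinct entries, which tends to
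the uniform distribution and along which $\ln\alpha$ is bounded.
\item[(c)] There are $q_1,q_2>0$ and $0\leq w\leq1$ such that
\begin{equation}
\Lambda=w\,L_{q_1}+(1-w)\,L_{q_2},\qquad\mbox{and hence}\qquad
S=w\,S_{q_1}+(1-w)\,S_{q_2}. \label{mix}
\end{equation}
\end{itemize}
In this case Eq.~(\ref{DFE}) holds for all $x>0$ with constants
$\alpha>0$, $\lambda>0$, and $\eta$, so that every distribution is
consistent.}
\medskip

Both hypotheses have a direct physical reading. Fix $\beta\neq0$. The
map $(p,\mu)\mapsto(E_i)$ defined by Eq.~(\ref{stat}) is analytic from
$\Delta_N\times\R$ to $\R^N$, so it sends null sets to null sets. Thus
(a) holds as soon as Eq.~(\ref{form}) is valid, at a single temperature,
for a set of spectra of positive measure. Condition (b) can be tested on
a single system with six distinct energy levels, at a sequence of
temperatures along which its distribution becomes uniform.

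\medskip\noindent{\bf Theorem 2.} {\it Let $\Lambda$ be a logarithm, not
necessarily analytic.
\begin{itemize}
\item[(i)] Suppose that every $p\in\Delta_N$ is consistent. Then
Eq.~(\ref{DFE}) holds on $(0,1)$ with constant parameters in each of two
cases. In the first, $N\geq4$ and $\alpha$ does not depend on $p$. In
the second, $N\geq5$, $\alpha$ is continuous in $p$, $\Lambda\in C^4$,
$g'>0$ on $(0,1)$, and $\Lambda'$ is not a multiple of a power of $x$ on
any interval $(0,x_0)$.
\item[(ii)] Suppose that Eq.~(\ref{DFE}) holds on $(0,1)$. If
$\alpha\geq1$, then $\Lambda=L_q$ on $(0,1]$ for some $q>0$. If
$\alpha=e^{-h}<1$, there are $q\in(0,1/h]$ and $J\geq0$ such that
$y(t)=e^{(2-q)t}\Lambda'(e^t)$ satisfies
\begin{equation}
y(t)=J+q\int_t^{t+h}y(s)\,ds,\qquad t\leq0. \label{renew}
\end{equation}
\item[(iii)] Conversely, let $h>0$ and $0<q\leq1/h$. Every positive
continuous $y$ on $[0,\infty)$ with $y(0)=1$ and $q\int_0^hy\leq1$ comes
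in this way from exactly one logarithm that solves Eq.~(\ref{DFE}) on
$(0,1)$ with $\alpha=e^{-h}$, $\lambda=q\,\alpha^{q-1}$, and some $\eta$.
\end{itemize}}

\subsection{Counterexamples with three states}

Let $\Lambda=\sum_{j=1}^nw_jL_{q_j}$, with $n\geq3$, indices
$0<q_1<\cdots<q_n$, and positive weights of sum one. Since distinct
powers are linearly independent, $\Lambda$ is not of the form
(\ref{mix}). Nevertheless every $p\in\Delta_3$ is consistent.

This is trivial if two entries coincide. For $p_1<p_2<p_3$ put
$r[f]=[f(p_3)-f(p_2)]/[f(p_2)-f(p_1)]$. Consistency means that
$r[g]=r[\Lambda(\cdot/\alpha)]$ for some $\alpha$. The ratio
\begin{equation}
r[L_q]=\int_{p_2}^{p_3}(x/p_2)^{q-2}dx\Big/\int_{p_1}^{p_2}(x/p_2)^{q-2}dx
\end{equation}
increases strictly with $q$. Up to additive constants,
\begin{equation}
g=\sum_jw_j\,q_j\,L_{q_j},\qquad
\Lambda(\cdot/\alpha)=\sum_jw_j\,\alpha^{1-q_j}L_{q_j}. \label{gmix}
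\end{equation}
Hence $r[g]$ lies strictly between $r[L_{q_1}]$ and $r[L_{q_n}]$. These
two numbers are the limits of $r[\Lambda(\cdot/\alpha)]$ as
$\alpha\to\infty$ and $\alpha\to0$, so a suitable $\alpha$ exists.

Three states are too few even when $\alpha$ is constant. Take the
logarithm
\begin{equation}
\Lambda(x)=\tfrac14\,(3x^3-4x^2+3x-2),\qquad \alpha=\tfrac34. \label{cubic}
\end{equation}
Both $g(x)$ and $\Lambda(x/\alpha)$ are linear combinations of $1$, $x$,
and $x^3-x^2$. For $p\in\Delta_3$ the polynomial $\prod_i(x-p_i)$
differs from $x^3-x^2$ by an affine function. So $g(p_i)$ and
$\Lambda(p_i/\alpha)$ are both affine in $p_i$, and $p$ is consistent.
The work in Sec.~\ref{sec:four} consists in excluding algebraic
coincidences of this kind for $N=4$ and variable $\alpha$.

\subsection{A smooth counterexample}

Start from any $C^\infty$ logarithm with $g'>0$ on $(0,1]$. We modify it
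only for $x>1$, which leaves the entropy unchanged. Choose
$\alpha_n\to0$ so fast that the intervals
$[1/(n\alpha_n),\,1/\alpha_n]$, $n\geq2$, are disjoint and follow one
another to the right of $1$. On the $n$th interval set
$\Lambda(x)=g(\alpha_nx)+c_n$. If the constants $c_n$ grow fast enough,
the gaps can be filled smoothly with $\Lambda'>0$. A distribution with
all entries at least $1/n$ is then consistent, with
$\theta=(\alpha_n,1,-c_n)$. Thus all distributions are consistent, for
every $N$, and (a) does not imply (c) in the class $C^\infty$.

\sect{Solutions of the differential-functional equation}\label{sec:sol}

As in Ref.~\cite{KLS}, we pass to a delay equation in $t=\ln x$. We
apply the substitution to the derivative of $\Lambda$, because the
derivative has a sign. Put
\begin{equation}
v(t)=x^2\Lambda'(x)>0,\qquad h=-\ln\alpha,\qquad c=\lambda\alpha .
\end{equation}
For every logarithm,
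\begin{equation}
v(0)=1,\qquad \liminf_{t\to-\infty}v(t)=0. \label{vzero}
\end{equation}
Indeed, $v\geq\ell>0$ near $-\infty$ would give
$\Lambda(x)\leq{\rm const}-\ell/x$ near $0$, contrary to
Eq.~(\ref{log}).

Let Eq.~(\ref{DFE}) hold on $(0,1)$ or on $(0,\infty)$. Then $g$, and
with it $\Lambda'=(g-\Lambda)/x$, is $C^1$ there. Since
$(x^2\Lambda')'=xg'$, the derivative of Eq.~(\ref{DFE}) reads
\begin{equation}
v'(t)=c\,v(t+h). \label{delay}
\end{equation}
By Eq.~(\ref{vzero}), $v$ cannot be nonincreasing. Therefore $c>0$.

\medskip\noindent{\bf Lemma.} {\it Let $c>0$, and let $v>0$ solve
Eq.~(\ref{delay}) either on $\R$, or on $(-\infty,0)$ with $h\leq0$.
Then $v$ is there a combination, with nonnegative coefficients, of the
functions $e^{qt}$ with $q$ a real root of $q=c\,e^{qh}$. These roots
are positive. There are at most two, and only one if $h\leq0$.}
\medskip

\emph{Proof.} Iteration gives $v^{(n)}(t)=c^nv(t+nh)>0$ for all $n$.
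Bernstein's theorem \cite{Widder} states that a function on a half-line
$(-\infty,t_1)$ whose derivatives of all orders $n\geq0$ are nonnegative
equals $\int_{[0,\infty)}e^{qt}d\nu(q)$ for a unique positive measure
$\nu$. By uniqueness $\nu$ does not depend on $t_1$, and
Eq.~(\ref{delay}) gives $q\,d\nu=c\,e^{qh}d\nu$. So $\nu$ is carried by
the roots. The function $q-c\,e^{qh}$ is negative for $q\leq0$, strictly
concave if $h>0$, and strictly increasing if $h\leq0$. \hfill$\square$
\medskip

If Eq.~(\ref{DFE}) holds on $(0,\infty)$, the Lemma and $v(0)=1$ give
$\Lambda'(x)=w\,x^{q_1-2}+(1-w)\,x^{q_2-2}$, which is Eq.~(\ref{mix}).
Conversely, Eq.~(\ref{gmix}) shows that the logarithm (\ref{mix}) solves
Eq.~(\ref{DFE}) with
\begin{equation}
\alpha=\left(\frac{q_2}{q_1}\right)^{1/(q_1-q_2)},\qquad
\lambda=q_1\,\alpha^{q_1-1}=q_2\,\alpha^{q_2-1},\qquad
\eta=g(\alpha); \label{const}
\end{equation}
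when $q_1=q_2$ any $\alpha$ will do. Thus (c) implies (a), (b), and the
last assertion of Theorem~1. To finish its proof, we must deduce from
(a), and from (b), that some $D_\theta$ vanishes identically.

\sect{Systems with four or more states}\label{sec:four}

In this section $\Lambda$ is analytic and satisfies (a). We assume that
no $D_\theta$ vanishes identically, and derive a contradiction.

\subsection{Four zeros with a constant sum}

The consistent distributions form a $\sigma$-compact, hence measurable,
set. Fixing $p_5,\ldots,p_N$ and using Fubini's theorem, we find a
number $\sigma>0$ and a subset $Z$ of positive measure in the hyperplane
$x_1+\cdots+x_4=\sigma$, each point of which consists of zeros of a
single $D_\theta$.

A zero of $D_\theta$ has a finite order $j$, and is a simple zero of
$\partial_x^{j-1}D_\theta$. By the implicit function theorem, the set of
pairs $(\theta,x)$ with $D_\theta(x)=0$ is therefore covered by
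countably many graphs of analytic functions of $\theta$. Consequently
$Z$ is covered by countably many sets $\xi(B_0)$, where
$\xi=(\xi_1,\ldots,\xi_4)$ is an analytic map on an open box
$B\subset(0,\infty)\times\R^2$, and $B_0$ is the set of $\theta\in B$
such that
\begin{equation}
D_\theta(\xi_i(\theta))=0\quad(i=1,\ldots,4),\qquad
\sum_{i=1}^4\xi_i(\theta)=\sigma. \label{sum}
\end{equation}
If $B_0\neq B$, then $B_0$ lies in the zero set of a nonzero analytic
function. In that case $B_0$, and hence $\xi(B_0)$, has
three-dimensional measure zero.

So for one of these maps Eq.~(\ref{sum}) holds on all of $B$, and
$\xi(B)$ has positive measure. After shrinking $B$ we may assume that
the $\xi_i$ are pairwise distinct. They are simple zeros, because
differentiation in $\eta$ gives
$D_\theta'(\xi_i)\,\partial_\eta\xi_i=1$. Let $I$ be the interval of
values of $\alpha$ in $B$.

\subsection{The logarithm is algebraic}

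We use the converse of Abel's theorem in the following form
(Ref.~\cite{Griffiths}; Theorem~4.1.1 of Ref.~\cite{PP}).

\smallskip
{\it Let $k$ germs of complex analytic plane curves cross a line
$\ell_0$ transversally at distinct points, and let $\omega_i$ be a
nonzero holomorphic one-form on the $i$th germ. Let $P_i(\ell)$ be the
intersection of that germ with a nearby line $\ell$. If
$\sum_iP_i^*\omega_i=0$, then the germs lie on an algebraic curve of
degree $k$, and the $\omega_i$ are restrictions of one rational one-form
on that curve.}
\smallskip

Fix $\alpha\in I$ and consider the arc
\begin{equation}
X=\Lambda(x/\alpha),\qquad Y=g(x),\qquad x>0 .
\end{equation}
For $\theta\in B$ the line $Y=\lambda X+\eta$ crosses it transversally
at the four distinct points $x=\xi_i$. Equation~(\ref{sum}) persists for
nearby complex $\lambda$ and $\eta$. So the theorem applies to the four
complexified germs, with $\omega_i=dx$.

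By analyticity, the resulting quartic polynomial vanishes on the whole
arc, and so does one of its irreducible factors. A line that does not
contain the arc meets it in four points, so this factor has degree four.
Thus the quartic is irreducible. Its function field is $K=\C(X,Y)$,
which we regard as a subfield of the field $M$ of quotients of
complex-valued analytic functions on $(0,\infty)$. The rationality of
$dx$ means that $X'\in K$. Implicit differentiation gives $Y'\in K$, so
$K$ is closed under $d/dx$.

For nonconstant elements of $M$, write $f_1\sim f_2$ if they are
algebraically dependent over $\C$. This is an equivalence relation, and
dilations of $x$ preserve it. We have $\Lambda(x/\alpha)\sim g$ for
every $\alpha\in I$. The numbers $a>0$ with $\Lambda(ax)\sim\Lambda(x)$
therefore form a group containing an interval, which must be all of
$(0,\infty)$. Hence $g\sim\Lambda$. Also $X'$ is algebraic over $\C(X)$,
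so $\Lambda'$ is algebraic over $\C(\Lambda)$. It follows that
\begin{equation}
x=(g-\Lambda)/\Lambda'
\end{equation}
is algebraic over $\C(\Lambda)$. Thus $\Lambda$ is an algebraic
function, and $x$ and $\Lambda$ are algebraic over $K$.

They in fact belong to $K$, by a classical argument of Abel and
Liouville. Let $f\in M$ be algebraic over $K$, with $f'\in K$ and with
minimal equation $f^j+a_1f^{j-1}+\cdots=0$. Differentiation gives an
equation of lower degree, so its leading coefficient $jf'+a_1'$
vanishes. Then $f=-a_1/j+{\rm const}$ lies in $K$. We apply this to
$f=x$ and to $f=x\Lambda$, whose derivative is $Y$.

\subsection{A trace identity}

Put $F=\C(x,\Lambda)$ and $F_\alpha=\C(x,X)$. Both lie in $K$, and
together they generate $K$ because $g\in F$. The dilation
$x\mapsto x/\alpha$ carries $F$ onto $F_\alpha$, so the two fields have
the same degree over $\C(x)$. We may therefore define
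\begin{equation}
m=[K:F]=[K:F_\alpha],\qquad n=[F:\C(\Lambda)]=[F_\alpha:\C(X)].
\end{equation}
Let $T(\Lambda)$ be the trace of $x$ from $F$ to $\C(\Lambda)$. Neither
$n$ nor the rational function $T$ depends on $\alpha$. Applying the
dilation, we see that the trace of $x$ from $K$ to $\C(X)$ is
$m\,\alpha\,T(X)$.

On the compact Riemann surface of $K$, let $(f)_\infty$ denote the
divisor of poles of $f$, and set
\begin{equation}
A=\max\{(X)_\infty,(Y)_\infty\},\qquad W=A-(X)_\infty\geq0 .
\end{equation}
Then $\deg A=4$ and $\deg W=4-mn$. A line $a_1X+a_2Y+a_3=0$ cuts the
effective divisor ${\rm div}(a_1X+a_2Y+a_3)+A$. The lines whose divisors
avoid the poles of $x$ form a connected open set. On this set the sum of
the values of $x$ over the divisor is a holomorphic function of the
line. By Eq.~(\ref{sum}) it is identically $\sigma$.

The vertical line $X=X_0$ cuts the zeros of $X-X_0$ together with $W$.
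Hence, \emph{provided that $x$ has no pole in $W$},
\begin{equation}
\sigma=m\,\alpha\,T(X_0)+x[W] \label{trace}
\end{equation}
for all but finitely many $X_0\in\C$. Here $x[W]$ is the sum of the
values of $x$ over $W$, counted with multiplicity.

\subsection{Exclusion of the quartics}

Since $mn\leq4$, we can restrict $\alpha$ to an infinite subset of
$I\setminus\{1\}$ on which $m$ is constant. Three cases remain.

\emph{Case 1: $mn=4$.} Here $W=0$, and Eq.~(\ref{trace}) gives
$T=\sigma/(m\alpha)$. As $\sigma\neq0$, this cannot hold for two values
of $\alpha$.

\emph{Case 2: $m=1$ and $n\leq3$.} Now $K=F=F_\alpha$. The finite set of
branch points of $F$ over the $x$ sphere is thus invariant under
multiplication by $\alpha$, and so lies in $\{0,\infty\}$. Therefore
$F=\C(s)$, where $s=x^{1/d}$ for some positive integer $d$, and
$\Lambda=R(s)$ with $R$ rational of degree $n$. We have
\begin{equation}
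X=R(s/\alpha^{1/d}),\qquad Y=R(s)+s\,R'(s)/d .
\end{equation}
At $s=0$ and at $s=\infty$ the pole order of $Y$ does not exceed that of
$X$. Any other pole $s_j$ of $R$, of order $k_j$, is a pole of $Y$ of
order $k_j+1$. After finitely many $\alpha$ are discarded, no $s_j$ is a
pole of $X$. Then $W$ consists of the points $s_j$ with multiplicities
$k_j+1$, and
\begin{equation}
\sum_j(k_j+1)=4-n\geq1,\qquad \sum_jk_j\leq n .
\end{equation}
This forces a single simple pole $s_1$ and $n=2$. The second pole of $R$
is at $0$ or at $\infty$.

Equation~(\ref{trace}) now reads $\sigma=\alpha\,T(X_0)+2s_1^d$. It
holds for more than one $\alpha$, so $T=0$. But $T(X_0)$ is the sum of
$s^d$ over the two roots of $R(s)=X_0$, and these roots tend to the
poles of $R$ as $X_0\to\infty$. So $T(X_0)$ tends to $s_1^d\neq0$ or to
$\infty$, a contradiction.

\emph{Case 3: $m\in\{2,3\}$ and $n=1$.} Write $z=\Lambda$. Then
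$F=\C(z)$, the function $T$ is nonconstant, and
\begin{equation}
x=T(z)=\alpha\,T(X),\qquad Y=z+T(z)/T'(z). \label{case3}
\end{equation}
Equation~(\ref{trace}) cannot hold for nonconstant $T$. So $x$ has a
pole at some point $\zeta$ of $W$, and $\zeta$ is also a pole of $Y$.

The quotient $T/T'$ vanishes at the finite poles of $T$. Therefore
$z=\infty$ at every common pole of $x$ and $Y$. Applied to $\zeta$, this
shows that $T$ has a pole at infinity, of some order $\nu\geq1$. Hence
$Y/z\to1+1/\nu$ as $z\to\infty$.

If $Y$, as a rational function of $z$, had no other pole, it would be
affine. Then $T={\rm const}\,(z-z_0)^\nu$, whence
$F=\C(x^{1/\nu})=F_\alpha$ and $m=1$. So $Y$ has degree at least two in
$z$. This gives $\deg(Y)_\infty\geq2m\geq4$, that is, $A=(Y)_\infty$.

Every pole of $X$ is now a pole of $Y$, and also of $x=\alpha T(X)$. It
is therefore a pole of $z$, and by Eq.~(\ref{case3}) the pole orders of
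$X$ and $z$ agree there. Both $(X)_\infty$ and $(z)_\infty$ have degree
$m$, so they coincide. At $\zeta$ the functions $Y$, $z$, and $X$ then
have poles of the same order, and $\zeta$ does not belong to $W$. This
last contradiction proves that (a) implies (c).

\sect{The high-temperature limit}\label{sec:high}

For the next two sections we introduce
\begin{equation}
u(t)=\Lambda(e^t),\qquad G(t)=g(e^t)=u+u',\qquad
P=G''/G',\qquad Q=u''/u' .
\end{equation}
In the variable $t$ we have $D_\theta=G(t)-\lambda\,u(t+h)-\eta$.

\subsection{Six distinct entries suffice}

Let $\Lambda$ be analytic and satisfy (b), and put $t_0=-\ln N$. Along a
subsequence, the values $h_n$ of $-\ln\alpha$ tend to a limit $h_0$. The
$n$th function $D_\theta$ has six distinct zeros that tend to $t_0$. By
Rolle's theorem, $G'(t)/u'(t+h_n)$ takes one value at five points
between them. A second application shows that
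\begin{equation}
G''(t)=G'(t)\,Q(t+h_n) \label{rolle}
\end{equation}
has four distinct solutions tending to $t_0$.

Since $G'\not\equiv0$, a zero of $G'$ at $t_0$ would be a pole of $P$.
This is incompatible with Eq.~(\ref{rolle}), because $Q$ is locally
bounded. So $P$ is analytic at $t_0$, and $P(t_0)=Q(t_0+h_0)$. Put
\begin{equation}
f_1(\tau)=P(t_0+\tau)-P(t_0),\qquad
f_2(\rho)=Q(t_0+h_0+\rho)-P(t_0),\qquad \delta_n=h_n-h_0 .
\end{equation}
The system
\begin{equation}
f_1(\tau)=f_2(\rho),\qquad \rho-\tau=\delta_n \label{sys}
\end{equation}
then has four distinct solutions tending to the origin. We claim that
$f_1=f_2$.

Suppose not. If $f_1$ or $f_2$ vanishes identically, or if $\delta_n=0$,
the system has at most one small solution, because zeros of a nonzero
analytic function are isolated. Otherwise write
$f_1=\pm\phi_1(\tau)^j$ and $f_2=\pm\phi_2(\rho)^k$, with $\phi_i$
analytic, $\phi_i(0)=0$, and $\phi_i'(0)>0$. Apart from the origin, the
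small solutions of $f_1(\tau)=f_2(\rho)$ form at most four arcs, at most
one in each open quadrant. They are given by $\phi_1(\tau)=\pm s^k$ and
$\phi_2(\rho)=\pm s^j$, with $s>0$ small.

On each arc $\rho-\tau$ is analytic in $s$ at $s=0$. It is not
identically zero, since $f_1\neq f_2$. So it is strictly monotone for
small $s$, and each arc carries at most one solution of
Eq.~(\ref{sys}). Moreover, $\rho-\tau$ has opposite signs in the
quadrants $\tau<0<\rho$ and $\rho<0<\tau$, so only one of these two can
contribute. This leaves at most three solutions, and the claim follows.

Thus $P(t)=Q(t+h_0)$ near $t_0$. Two integrations give
$G(t)=\lambda\,u(t+h_0)+\eta$ near $t_0$, and then everywhere by
analyticity. So (b) implies (c), and Theorem~1 is proved.

\subsection{Five distinct entries do not}

Let $N=6$ and $t_0=-\ln6$. Take $u'(t)={\rm const}\cdot\exp[\Pi(t)e^{-t^2}]$,
with $\Pi$ a real polynomial and with $u(0)=0$, $u'(0)=1$. As $u'$ is
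bounded, this defines an analytic logarithm. By Hermite interpolation we
can choose $\Pi$ so that, up to additive constants and a common positive
factor,
\begin{equation}
u(t_0+1+\tau)=\tau+\tau^4+O(\tau^6),\qquad
G(t_0+\tau)=\tau+\tau^4+\tau^5+O(\tau^6).
\end{equation}
Set $h=1+\frac54\epsilon^2$, $\lambda=1-4\epsilon^4$, and
$t=t_0+\epsilon s$. For each $a\in[-1,1]$, a suitable $\eta$, affine in
$a$, gives up to that factor
\begin{equation}
D_\theta=\epsilon^5\left[s^5-5s^3+4s-a+O(\epsilon)\right].
\end{equation}
The quintic has five simple real zeros with sum zero, and the middle
one, $s_3(a)$, has the sign of $a$. Take the five corresponding zeros
$x_i$ of $D_\theta$ and count the middle one twice. Their sum is
$1+\epsilon\,s_3(a)/6+O(\epsilon^2)$. For each small $\epsilon>0$ this
equals one at some $a$.

We obtain consistent distributions with five distinct entries that tend
to the uniform one, with $\alpha\to1/e$. Yet $\Lambda$ is not of the
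form (\ref{mix}). For such a logarithm $D_\theta'$ is a combination of
two powers of $x$, so a $D_\theta$ with three distinct zeros vanishes
identically. Hence six cannot be replaced by five in (b). The spectrum
is allowed to vary along this sequence, as it is in (b).

\sect{Nonanalytic logarithms}\label{sec:non}

\subsection{Constancy of the parameters}

We prove Theorem~2(i). Let first $\alpha$ be constant and $N\geq4$. Any
three positive numbers with sum less than one occur together in a
distribution, so the corresponding points $(\Lambda(x/\alpha),g(x))$ are
collinear. Fixing two small distinct numbers $x_1$ and $x_2$, we obtain
Eq.~(\ref{DFE}) on $(0,1-x_1-x_2)$. The lines obtained from different
small pairs share an arc and hence coincide. Letting $x_1,x_2\to0$ gives
the claim.

In the second case, $v'=e^tG'>0$ for $t<0$, and $v(-\infty)=0$ by
Eq.~(\ref{vzero}). If $P$ were constant near $-\infty$, then $v'$ and
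$v$ would be exponentials there, and $\Lambda'$ would be a multiple of a
power. So there are arbitrarily small $x=e^t<1/N$ with $P'(t)\neq0$.

Fix one of them, and let $\Sigma$ be the convex set of distributions
with $p_1=p_2=p_3=x$. Near $\Sigma$ no distribution is uniform, so
Eq.~(\ref{link}) makes $\lambda$ and $\eta$ continuous along with
$\alpha$. Approximate a point of $\Sigma$ by distributions with distinct
entries. Rolle's theorem shows that $D_\theta$ and its first two
derivatives vanish at $t$. Hence $Q(t+h)=P(t)$ on $\Sigma$, and $h$
determines $\lambda$ and $\eta$ there.

At a point of $\Sigma$ with $p_4=x$ the third derivative vanishes too,
so $Q'(t+h)=P'(t)\neq0$. The values of $t+h$ on $\Sigma$ thus form a
connected subset of a level set of $Q$, and they include an isolated
point of that level set. So $\theta$ is constant on $\Sigma$. Since
$N\geq5$, the entry $p_4$ takes every value in $(0,1-3x)$, and
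Eq.~(\ref{DFE}) holds on that interval.

It remains to see that $\theta$ does not depend on $x$. Two different
values of $h$ in Eq.~(\ref{delay}) would give $v(t+\delta)=C\,v(t)$ near
$-\infty$, with $\delta\neq0$ and $C>0$. This rule extends the
restriction of $v$ to a half-line to a positive solution of
Eq.~(\ref{delay}) on $\R$. By the Lemma and the same rule, the extension
is a single exponential, which the hypothesis excludes. So $h$ is the
same for all $x$, and then so are $\lambda$ and $\eta$. Letting $x\to0$
completes the proof.

\subsection{Solutions on the physical range}

For $\alpha\geq1$, Theorem~2(ii) follows from the Lemma. Let $h>0$. We
first show that $q=c\,e^{qh}$ has a real root, by a standard argument of
oscillation theory \cite{GL}. Since $v$ increases on $(-\infty,0]$, for
$t\leq-h$ we have
\begin{equation}
v(t)\geq c\int_{t-h/2}^tv(s+h)\,ds\geq\frac{c\,h}{2}\,v(t+h/2).
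\end{equation}
So $v'/v=c\,v(t+h)/v(t)$ is bounded near $-\infty$. Let $q_*$ be its
lower limit there. From $v'/v=c\exp\int_t^{t+h}v'/v$ we get
$q_*\geq c\,e^{q_*h}$, so a root exists. Let $q$ be the smallest one. At
this root the derivative $1-qh$ of $q-c\,e^{qh}$ is nonnegative.

For $y=e^{-qt}v$, Eq.~(\ref{delay}) becomes $y'(t)=q\,[y(t+h)-y(t)]$.
This is Eq.~(\ref{renew}) with some real $J$. The positive function
$H(t)=\int_t^{t+h}(t+h-s)\,y(s)\,ds$ satisfies, for $t<0$,
\begin{equation}
H'(t)=-h\,J+(1-qh)\int_t^{t+h}y(s)\,ds\geq-h\,J .
\end{equation}
If $J<0$, then $H(t)\to-\infty$ as $t\to-\infty$, which is impossible.
Hence $J\geq0$, and (ii) is proved.

For (iii), put $c=q\,e^{-qh}$ and $v=e^{qt}y$ on $[0,\infty)$.
Integrating Eq.~(\ref{delay}) backward over intervals of length $h$
extends $v$ uniquely to $\R$. Equation~(\ref{renew}) holds with
$J=1-q\int_0^hy\geq0$. At a largest zero of $y$ its right-hand side
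would be positive, so $y>0$ everywhere. Then $v$ increases on
$(-\infty,0]$ and has a limit $\ell\geq0$ at $-\infty$. As
$v'\to c\,\ell$, we must have $\ell=0$. Therefore
$\Lambda(x)=\int_1^xv(\ln s)\,s^{-2}ds$ satisfies Eq.~(\ref{log}), and
it solves Eq.~(\ref{DFE}) on $(0,1)$. This proves Theorem~2.

\sect{Entropies and distributions}\label{sec:ent}

The logarithm $x^r(x^\kappa-x^{-\kappa})/(2\kappa)$ of Ref.~\cite{KLS}
is the mixture (\ref{mix}) with
\begin{equation}
q_{1,2}=1+r\pm\kappa,\qquad w=(\kappa+r)/(2\kappa).
\end{equation}
Its weight is tied to its indices. The third parameter $\varsigma>0$ of
Refs.~\cite{K05,K09} frees the weight. The increasing logarithms of that
family are the $L_q$ and the mixtures whose indices lie strictly on
opposite sides of one.

Theorem~1 also admits proper mixtures with both indices on the same side
of one, or with one index equal to one. The three-parameter formula
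reaches these only by formal continuation in $\varsigma$ or as limits.
An example is
\begin{equation}
\Lambda(x)=w\,(x-1)+(1-w)\ln x,\qquad
\alpha=\tfrac12,\quad\lambda=1,\quad\eta=(1-w)(1-\ln2).
\end{equation}
Such combinations of the Shannon and Tsallis entropies have been studied
for other reasons \cite{SBT}.

We can now also say when a variable prefactor is possible. Let $0<w<1$
and $q_1\neq q_2$. We saw in Sec.~\ref{sec:high} that a $D_\theta$ with
three distinct zeros vanishes identically. By Eq.~(\ref{gmix}), every
distribution with three distinct entries then requires the value of
$\alpha$ in Eq.~(\ref{const}). For $\Lambda=L_q$, on the other hand,
every $\alpha$ is allowed. So among the logarithms of Theorem~1, only
the $L_q$ permit the prefactor of such distributions to be a
temperature-dependent inverse partition function.

\sect{Lesche inequality}\label{sec:lesche}

Lesche stability was established for the two- and three-parameter
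families in Refs.~\cite{KLS,K09}; general criteria are given by Naudts
\cite{Naudts}. We show that it holds for every logarithm that solves
Eq.~(\ref{DFE}) on $(0,1)$.

The function $\varphi(x)=-x\Lambda(x)$ is continuous on $[0,1]$ and
vanishes at both ends. It is strictly concave, because $\lambda>0$ gives
$g'>0$. For such $\varphi$, Theorem~3.1 of Hanson and Datta \cite{HD}
states that
\begin{equation}
|S(p)-S(p')|\leq\varphi(1-\epsilon)
+(N-1)\,\varphi\!\left(\frac{\epsilon}{N-1}\right) \label{HD}
\end{equation}
whenever $\frac12\|p-p'\|_1\leq\epsilon<1-1/N$.

Let $\gamma=\inf_{t<0}v'(t)/v(t)$. If $\alpha\geq1$, then $\gamma=q>0$
by Theorem~2. If $\alpha<1$, the ratio $v'/v=c\,v(t+h)/v(t)$ is at least
$c$ for $t\leq-h$, and it is positive and continuous on $[-h,0]$. So
$\gamma>0$ in both cases. It follows that
$\epsilon^2\Lambda'(\epsilon s)\leq\epsilon^\gamma\Lambda'(s)$ for
$\epsilon,s\in(0,1]$. Integration over $x\leq s\leq1$ gives
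\begin{equation}
-\epsilon\,\Lambda(\epsilon x)\leq\varphi(\epsilon)+\epsilon^\gamma\,|\Lambda(x)| .
\end{equation}
We insert this in Eq.~(\ref{HD}) with $x=1/(N-1)$. The maximal entropy
$S_{\max}=|\Lambda(1/N)|$ is at least $|\Lambda(x)|$ and at least
$|\Lambda(1/2)|$. Hence, for all $N\geq2$ and
$\frac12\|p-p'\|_1\leq\epsilon<\frac12$,
\begin{equation}
\frac{|S(p)-S(p')|}{S_{\max}}\leq\epsilon^\gamma
+\frac{\varphi(\epsilon)+\varphi(1-\epsilon)}{|\Lambda(1/2)|}.
\end{equation}
The right-hand side does not depend on $N$ and tends to zero with
$\epsilon$, which is Lesche stability. For the mixtures (\ref{mix}) with
$0<w<1$ the exponent is $\gamma=\min(q_1,q_2)$.

\sect{Conclusions}\label{sec:con}

For an analytic logarithm satisfying Eq.~(\ref{log}), the constant
scalings of Eq.~(\ref{DFE}) need not be postulated. Their existence
follows from consistency on a set of positive measure with at least four
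states. It also follows from consistency along a sequence with six
distinct entries and bounded $\ln\alpha$ that tends to the uniform
distribution. The entropies selected are exactly the convex combinations
of two Tsallis entropies. The first criterion fails with three states or
with mere smoothness, and the second fails with five distinct entries.

Without analyticity, the maximum entropy principle leaves much more
freedom, even with constant scalings. When $\alpha<1$, the solutions on
the physical range depend on a free function, subject to one integral
inequality. All of them give strictly concave and Lesche stable
entropies.

Two questions are not settled here. We do not know whether five levels
suffice in the high-temperature criterion when the spectrum is held
fixed, or whether the second case of Theorem~2(i) extends to $N=4$.

\begin{thebibliography}{99}

\bibitem{Tsallis} C. Tsallis, J. Stat. Phys. {\bf 52}, 479 (1988).

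\bibitem{Abe} S. Abe, Phys. Lett. A {\bf 224}, 326 (1997).

\bibitem{K02} G. Kaniadakis, Phys. Rev. E {\bf 66}, 056125 (2002).

\bibitem{KLS} G. Kaniadakis, M. Lissia, and A. M. Scarfone, Phys. Rev. E
{\bf 71}, 046128 (2005); arXiv:cond-mat/0409683.

\bibitem{K05} G. Kaniadakis, Phys. Rev. E {\bf 72}, 036108 (2005);
arXiv:cond-mat/0507311.

\bibitem{K09} G. Kaniadakis, Eur. Phys. J. B {\bf 70}, 3 (2009);
arXiv:0904.4180.

\bibitem{Mittal} D. P. Mittal, Metrika {\bf 22}, 35 (1975).

\bibitem{ST} B. D. Sharma and I. J. Taneja, Metrika {\bf 22}, 205 (1975).

\bibitem{Lesche} B. Lesche, J. Stat. Phys. {\bf 27}, 419 (1982).

\bibitem{WZ} T.-K. L. Wong and J. Zhang, \emph{Tsallis and R\'enyi
deformations linked via a new $\lambda$-duality}, arXiv:2107.11925.

\bibitem{OB} T. Oikonomou and G. B. Bagci, \emph{Misusing the entropy
maximization in the jungle of generalized entropies}, arXiv:1605.01528.

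\bibitem{Griffiths} P. A. Griffiths, Invent. Math. {\bf 35}, 321 (1976).

\bibitem{PP} J. V. Pereira and L. Pirio, \emph{An Invitation to Web
Geometry}, arXiv:1107.0595.

\bibitem{Widder} D. V. Widder, \emph{The Laplace Transform} (Princeton
University Press, Princeton, 1941), Chaps. II and IV.

\bibitem{GL} I. Gy\H{o}ri and G. Ladas, \emph{Oscillation Theory of Delay
Differential Equations} (Clarendon, Oxford, 1991).

\bibitem{SBT} G. Sicuro, D. Bagchi, and C. Tsallis, \emph{On the
connection between linear combination of entropies and linear
combination of extremizing distributions}, arXiv:1601.07951.

\bibitem{Naudts} J. Naudts, \emph{Continuity of a class of entropies and
relative entropies}, arXiv:math-ph/0208038.

\bibitem{HD} E. P. Hanson and N. Datta, \emph{Tight uniform continuity
bound for a family of entropies}, arXiv:1707.04249.

\end{thebibliography}
\end{document}
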